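# Reaching Determinate Robust Classifications with Few Measurements on Bayesian Nets of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

When some attributes are missing, the *conservative updating rule* singles out a class only if that class is the most probable one under every completion. Otherwise more attributes must be measured. We study how to choose them, adaptively and at minimum expected cost under the distribution of the Bayesian network. For a fixed number of classes, bounded treewidth and unit costs, we give a randomized polynomial-time strategy that makes $O(\mathrm{OPT}\log(2n/\mathrm{OPT}))$ measurements on average. Here $n$ is the number of attributes and OPT is the expected number of measurements of the best adaptive strategy. The result covers all tree-augmented classifiers with positive probabilities, whatever the number of values of the attributes and however strongly they are correlated. With arbitrary costs, the approximation ratio is constant for naive Bayes classifiers and $O(\log n)$ for chains. For stars with unequal costs no ratio $o(\log n)$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a primal-dual algorithm that is within a constant factor of every strategy that descends a given elimination forest.

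*Key words:* Bayesian networks, conservative updating rule, credal classification, sequential testing, stochastic function evaluation, approximation algorithms.

## 1 Introduction

An expert system is usually consulted before all the attributes of a case are known. The conservative updating rule (CUR) of de Cooman and Zaffalon [1] deals with this without modelling why the attributes are missing: it discards a class only if another class is more probable under all completions. Antonucci and Zaffalon [2] proved that computing the resulting classification on a Bayesian network is NP-hard, and solved it efficiently when an auxiliary graph is a polyforest. They also noted that the output will often contain several classes. The remedy they indicate [2, Sect. 6] is to use the system dynamically, gathering measurements until one class is left.

This leaves open which measurements should be made. Can a determinate answer be reached, in polynomial time, at a cost close to that of the best possible strategy?

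The question is an instance of *stochastic function evaluation*, where good guarantees are known for independent attributes. Deshpande, Hellerstein and Kletenik [3] evaluate a linear threshold function within a factor 3 of the optimum. Ghuge, Gupta and Nagarajan [4] obtain a constant factor for a linear score with any number of thresholds. A Bayesian network violates both hypotheses. Its log-odds contain interactions, and its attributes are correlated, even in the naive Bayes case, through the unobserved class.

For general correlations, the bounds for greedy testing [5] grow at least like $\log(1/p_{\min})$, where $p_{\min}$ is the least probability of a complete case. Here this quantity is at least $n$, and a ratio of $n$ is already attained by measuring in order of increasing cost. Krause and Guestrin [6] compute optimal observation plans on chains, but for a sum of local rewards rather than a global stopping condition. Practical selection methods for general networks, such as [7], do not give a ratio for our problem. We know of no previous ratio $o(n)$ for tree-augmented classifiers.

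We obtain a logarithmic ratio for equal costs, on every positive network of bounded treewidth with a fixed number of classes. Section 3 first shows that unequal costs make the problem hard to approximate even on stars. In Section 4 we restrict the order of the measurements by an elimination forest. This loses at most a logarithmic factor, and it turns the CUR lower bound into a sum of nonnegative gains. Section 5 solves the restricted problem within a constant factor. The difficulty there is that a measurement may be useful only through the later ones that it makes possible, and that the threshold has to be reached exactly. Section 6 extends the result to thresholds of arbitrary sums of local terms, and Section 7 concludes. Most proofs are in Appendix A.

The algorithm joins two known ideas. One is the adaptive dual greedy method of [3], which is related to the primal-dual treatment of knapsack covering [8]. The other is Weitzman's index for Pandora's box problem [9], in the amortized form of [10]; versions for trees appear in [11,12]. We connect them through random prizes whose *maximum* represents the whole dual solution. This lets the dual method work with precedence constraints and dependent outcomes.

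## 2 Setup

### 2.1 Bayesian Networks

The network has a class variable $C$ with $q\ge2$ values and a set $V$ of $n$ attributes, each with finitely many values and at least two. We write $x$ for a vector of values of all the attributes and $x_S$ for its restriction to $S\subseteq V$. The joint mass function $p(c,x)$ is the product of the conditional probability tables. The tables are given explicitly, with positive rational entries. We write $P_c$ and $E_c$ for probability and expectation given $C=c$.

The *attribute graph* $\mathscr G$ has node set $V$. Two attributes are adjacent when they occur in a common table, so $\mathscr G$ is the moral graph with $C$ deleted. It has no edges for a naive Bayes classifier and is a forest for a tree-augmented one. Treewidth always refers to $\mathscr G$. We use one standard property of it [13]: if a graph has treewidth at most $w$ and $Z$ is a set of nodes, then at most $w+1$ nodes can be deleted so that each remaining component contains at most $|Z|/2$ nodes of $Z$.

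### 2.2 Robust Classification

The *margin* of $c$ over $c'$ at the observation $x_S$ is

$$L_{cc'}(x_S):=\min_{x':\,x'_S=x_S}\ \ln\frac{p(c,x')}{p(c',x')}. \tag{1}$$

Margins cannot decrease when $S$ grows. We say that $x_S$ *certifies* $c$ if $L_{cc'}(x_S)\ge0$ for all $c'$. A complete observation always certifies some class. If no complete observation has two most probable classes, then $x_S$ certifies $c$ exactly when CUR returns the single class $c$. In the presence of ties, a certified class is one that is optimal under every completion.

### 2.3 Measurement Strategies

Measuring $v$ reveals $x_v$ at a rational cost $\kappa_v>0$. We put $\kappa(S):=\sum_{v\in S}\kappa_v$ and denote the size of the whole input by $N$. The class cannot be measured.

A *strategy* chooses each measurement from the values seen so far, possibly at random. It may stop only when some class is certified. OPT is the least expected cost of a strategy when $(C,x)$ is drawn from $p$. It is attained by a deterministic strategy. We assume that the empty observation certifies no class, as otherwise nothing has to be done.

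A strategy has *ratio* $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$. It runs in polynomial time if each of its executions does.

## 3 Hardness with Unequal Costs

**Theorem 1** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time strategy has ratio $o(\log n)$ for arbitrary costs. This holds with two classes, when $\mathscr G$ is a star whose leaves are Boolean and have unit cost.*

**Proof of Theorem 1** Set cover is NP-hard to approximate within some positive constant times the logarithm of the size of the instance [14]. Take sets $Z_1,\dots,Z_k$ covering $\{1,\dots,m\}$. Let $s$ be the size of a smallest cover, and let $\deg(h)$ count the sets that contain $h$.

The centre of the star has values $h\in\{1,\dots,m\}$ and cost $k$. Its joint distribution with the class is given, up to a common factor, by $p(c',h)\propto4^{\deg(h)}/2$ and $p(c'',h)\propto1$. There is one leaf for each set. Put $\delta:=1/(2k^2)$. Leaf $j$ takes the value 0 with probability $\delta/4$ if $C=c'$ and $h\in Z_j$, and with probability $\delta$ otherwise.

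Suppose that only a set $J$ of leaves has been measured, and that all of them equal 1. Fix $h$ and minimize the ratio of $c'$ to $c''$ over the remaining leaves. The minimum is $1/2$ if $J$ does not cover $h$, and at least 2 if it does. So $c'$ is certified exactly when $J$ is a cover. The class $c''$ is not certified, because setting all leaves to 1 favours $c'$.

Some leaf equals 0 with probability at most $k\delta\le1/2$. Measuring a smallest cover, and then everything if necessary, shows that $\mathrm{OPT}\le s+k\delta\cdot2k\le2s$.

Now simulate a strategy of ratio $\rho$, answering 1 at every leaf. If it asks for the centre, output all $k$ sets. Otherwise output the leaves that it measured. The output is a cover. On the event that all leaves equal 1, its size is at most the cost of the strategy. Its expected size is therefore at most $4\rho s$. Markov's inequality and repetition give a randomized $8\rho$-approximation of set cover, with $n=k+1$. □

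## 4 Measuring along a Forest

The margin (1) is not additive over the measured attributes, and one measurement can change the distribution of all the others. Both effects become manageable when the attributes are measured in a suitable partial order.

### 4.1 Basic Definitions

**Definition 2** *An* elimination forest *is a rooted forest on $V$ such that every edge of $\mathscr G$ joins a node to one of its ancestors. Let $D_v$ consist of $v$ and its descendants. The* context *$\Gamma_v$ is the set of attributes outside $D_v$ that are adjacent in $\mathscr G$ to $D_v$. A* state *is a pair $(v,x_{\Gamma_v})$.*

These notions are familiar from AND/OR search [15]. The context of $v$ consists of proper ancestors of $v$, and $\Gamma_u\subseteq\Gamma_v\cup\{v\}$ for each child $u$ of $v$. From now on, the words child and ancestor refer to the forest.

A set $S$ is *closed* if it contains the ancestors of its elements. An attribute $v\notin S$ is *available* at a closed set $S$ if $S\cup\{v\}$ is closed. A strategy is *top-down* if its measured set is always closed. Let $\mathrm{OPT}^{\downarrow}$ be the least expected cost of a top-down strategy.

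**Theorem 3** *Fix an elimination forest and classes $c\ne c'$.*

(i) *Under $P_c$, the distribution of $x_{D_v}$ given all the other attributes depends only on $x_{\Gamma_v}$. Given also $x_v$, the vectors $x_{D_u}$ for the children $u$ of $v$ are independent.*

(ii) *There are* gains *$g_v\ge0$, depending only on $x_v$ and $x_{\Gamma_v}$, such that for every closed $S$*

$$L_{cc'}(x_S)=L_{cc'}(x_\emptyset)+g(S),\qquad\text{where } g(S):=\sum_{v\in S}g_v. \tag{2}$$

(iii) *The numbers $e^{g_v}$ and $P_c(x_v\mid x_{\Gamma_v})$, and for closed $S$ the numbers $e^{L_{cc'}(x_S)}$ and $p(c\mid x_S)$, are rational. They can be computed in time polynomial in $N$ and the number of states.*

### 4.2 The Price of Measuring Top-down

Any strategy can be made top-down by measuring, before each attribute, those of its ancestors that are still missing. A balanced forest keeps the extra cost small. The construction in (i) below follows the usual way of balancing a tree decomposition [16].

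**Theorem 4** *In each of the following cases, an elimination forest with polynomially many states and the stated property can be found in polynomial time.*

(i) *If all costs are 1 and $\mathscr G$ has treewidth at most a fixed $w$, then $\mathrm{OPT}^{\downarrow}\le2(w+1)\,\mathrm{OPT}\log_2(8n/\mathrm{OPT})$.*

(ii) *If $\mathscr G$ is a disjoint union of paths, then $\mathrm{OPT}^{\downarrow}\le4\log_2(2n)\,\mathrm{OPT}$, for arbitrary costs.*

(iii) *If $\mathscr G$ has no edges, then $\mathrm{OPT}^{\downarrow}=\mathrm{OPT}$, for arbitrary costs.*

## 5 Solving the Problem on a Forest

Throughout this section an elimination forest is fixed.

### 5.1 Prizes and Indices

We begin with an auxiliary problem, in which one pays for measurements and keeps the largest prize found. Fix a class $c$ and an observation $x_S$ with $S$ closed. Expectations in this subsection refer to $P_c(\cdot\mid x_S)$.

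Give each attribute an independent *coin* $U_v$, uniform on $[0,1)$, and a *prize* $X_v\ge0$. The prize is a function of $x_{\Gamma_v}$, $x_v$ and $U_v$ that takes finitely many values. The largest prize of the empty set is 0.

**Definition 5** *A random set $R\subseteq V\setminus S$ is* admissible *if $S\cup R$ is closed and, for each $v$, the event $v\in R$ is determined by the values and coins outside $D_v$, together with independent randomness.*

The set measured by a top-down procedure is admissible, since such a procedure sees nothing of $D_v$ before measuring $v$. The intersection of two admissible sets is also admissible. This is what will let us compare our algorithm with an optimal strategy.

From the leaves upwards, define

$$Y_v:=\max\Big\{X_v,\ \max_{u\text{ child of }v}\min(Y_u,z_u)\Big\},\qquad E_c\big[(Y_v-z_v)^+\mid x_{\Gamma_v}\big]=\kappa_v. \tag{3}$$

The second equation has a unique real solution $z_v$, called the *index* of $v$. It depends only on the state.

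A *probe* from an available attribute $v$ is the following procedure. It first visits $v$, which reveals its value and its prize. Its *candidates* are the unvisited children of visited attributes. As long as some candidate has an index greater than the largest prize seen, it visits a candidate of largest index.

**Theorem 6**

(i) *If no available attribute has positive index, then $E_c[\max_{v\in R}X_v]\le E_c[\kappa(R)]$ for every admissible $R$.*

(ii) *If $R$ is the set visited by a probe from an available attribute of positive index, then $E_c[\max_{v\in R}X_v]>E_c[\kappa(R)]$.*

### 5.2 Ledgers

Order the classes arbitrarily. At an observation $x_S$ that certifies no class, the *rival* of $c$ is the first $c'$ with $L_{cc'}(x_S)<0$. The *deficit* of $c$ is $-L_{cc'}(x_S)$, and the gains of $c$ are those of the pair $(c,c')$. A class that ceases to be the rival of $c$ never becomes its rival again.

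Each class keeps a *ledger* for its current rival. This is a list of entries $(y_i,d_i)$, where $y_i>0$ is an amount and $d_i$ is the deficit at the time the entry was written. Thus $d_1\ge d_2\ge\cdots$. An entry can be read as a standing offer to pay $y_i$ for a gain of $d_i$. It is not revised when the deficit falls.

For each entry, state and value, choose a dyadic rational $h_i(v)$ with

$$\tfrac45\min(1,g_v/d_i)\le h_i(v)\le\min(1,g_v/d_i). \tag{4}$$

By taking running maxima we may assume that $h_i(v)$ is nondecreasing in $i$. Say that $v$ *hits* entry $i$ if $U_v<h_i(v)$. The prizes of the ledger are

$$X_v:=\sum_i y_i\,\mathbf 1[v\text{ hits }i]. \tag{5}$$

Each attribute hits a final segment of the list. Hence, for every set $R$,

$$\max_{v\in R}X_v=\sum_i y_i\,\mathbf 1[\text{some }v\in R\text{ hits }i]. \tag{6}$$

Fix $x$ and $R$, and put $t:=\min(1,g(R)/d_i)$. The probability that some element of $R$ hits $i$ is at least $1-e^{-4t/5}\ge t/2$. Averaging over the coins only, we get

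$$E_U\Big[\max_{v\in R}X_v\Big]\ge\frac12\sum_i y_i\min\big(1,g(R)/d_i\big). \tag{7}$$

In this way one maximum accounts for the total gain at all the scales $d_i$ at once.

### 5.3 Solution Algorithm

Put $\theta:=1/(2q(q-1))$. A class $c$ is *active* if $p(c\mid x_S)\ge\theta$. The indices of $c$ are always computed under $P_c$, either for the prizes $X$ of its ledger or for the doubled prizes $2X$.

To *credit* an amount $y$ is to append to the ledger of every active class the entry made of $y$ and the current deficit of that class. The amount is *feasible* if, after this operation, no active class has an available attribute of positive index for its prizes $X$.

**Algorithm 1** *The measurement strategy. A visit measures the attribute, unless its value is already known. Powers of two may have negative exponents.*

```
1   S := ∅; all ledgers are empty;
2   while x_S certifies no class {
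3       foreach class whose rival has changed {
4           empty its ledger and abandon its probe, if any; }
5       if an active class has an unfinished probe {
6           make the next visit of that probe; }
7       else if an active class has an available v
                of positive index for its prizes 2X {
8           start a probe of that class from v, with prizes 2X
                and new coins, and visit v; }
9       else {
10          credit the largest feasible power of two; }}
11  return a certified class;
```

A probe chooses its visits only from what it has visited itself. It is suspended while its class is inactive.

**Theorem 7** *For every elimination forest and all positive costs, Algorithm 1 is a top-down strategy of expected cost at most*

$$\alpha_q\cdot\mathrm{OPT}^{\downarrow},\qquad\text{where }\alpha_q:=32\,q^2(q-1)^2.$$

*Its running time is polynomial in $N$ and the number of states.*

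The proof compares both costs with the total amount credited. The algorithm spends at most a constant multiple of it, because on average each entry is hit by at most two probes. Every top-down strategy spends at least a constant fraction of it, because the amounts credited are feasible.

Theorems 4 and 7 together give the main result.

**Corollary 8** *On positive Bayesian networks with $q$ classes there is a randomized polynomial-time strategy, which always ends with a certified class, of ratio*

(i) *$2\alpha_q(w+1)\log_2(8n/\mathrm{OPT})$, for unit costs and treewidth at most a fixed $w$;*

(ii) *$4\alpha_q\log_2(2n)$, for arbitrary costs, when the attribute graph is a disjoint union of paths;*

(iii) *$\alpha_q$, for naive Bayes classifiers with arbitrary costs.*

These ratios do not depend on the numbers of values of the attributes, on the strength of the correlations, or on how small the margins are. For fixed $q$ and $w$, the ratio in (i) is constant whenever the optimum measures a constant fraction of the attributes.

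## 6 Some comments about sequential robust classification

The distribution of the unmeasured attributes is used to plan the measurements and to define their expected cost. The certificate holds for every completion. If some attributes have been observed beforehand, they can be instantiated in the tables and deleted from $\mathscr G$, since the proofs use only that $p$ is proportional to a product of positive tables. The cost guarantee then refers to the conditional distribution. A selective missingness process can invalidate that guarantee, but not the classification returned.

Theorem 1 shows that the costs matter. A star, rooted at its centre, is an elimination forest with $\mathrm{OPT}^{\downarrow}\le2\,\mathrm{OPT}$ for equal costs, so Theorem 7 gives a constant ratio. Making the centre expensive rules out any such ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, the method does not need the score to be the log-odds of the distribution that generates the data. Let $P$ be proportional to a product of positive rational tables over $V$, and let $f$ be a sum of rational tables. Join two attributes in $\mathscr G$ when they occur in a common table of either kind. To *evaluate the sign* of $f$ is to measure until $f\ge0$ on all completions or $f\le0$ on all completions, with $x$ drawn from $P$.

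**Theorem 9** *For evaluating the sign of $f$, Theorem 7 and Corollary 8 hold with $32$ in place of $\alpha_q$. Part (iii) of the corollary applies when $\mathscr G$ has no edges.*

The case without edges is the linear threshold problem of [3], where the better constant 3 is known. Theorem 9 allows both interactions in the score and dependence among the attributes.

## 7 Conclusions

Conservative updating gives reliable answers, but further measurements are often needed to make them determinate. We have shown that these measurements can be chosen in polynomial time, within a logarithmic factor of the best adaptive strategy, when costs are equal and the treewidth and the number of classes are bounded. Against strategies that follow a given elimination forest the factor is constant, for arbitrary costs.

Two questions remain open. We have not shown that the logarithm is necessary for equal costs. For trees with arbitrary costs we have only the lower bound of Theorem 1, since an expensive attribute acts there as a hidden variable and cannot be measured merely to separate the others. We have not tried to optimize the constants or the dependence on $q$.

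## A Proofs and lemmas

**Proof of Theorem 3** The attributes of a table form a clique of $\mathscr G$, so they lie on one path from a root. Assign the table to the deepest of them. Tables without attributes are constants once the class is fixed. The tables that involve $D_v$ are exactly those assigned to nodes of $D_v$, and their attributes lie in $D_v\cup\Gamma_v$. This factorization gives (i).

Let $\ell_v$ be the sum, over the tables assigned to $v$, of the logarithm of the ratio between the entries for $c$ and for $c'$. Define

$$m_v(x_{\Gamma_v}):=\min_{x_v}\Big(\ell_v+\sum_{u\text{ child of }v}m_u\Big),\qquad g_v:=\ell_v+\sum_{u\text{ child of }v}m_u-m_v\ \ge0.$$

For closed $S$, the minimization in (1) separates over the subtrees of the available attributes. Thus $L_{cc'}(x_S)$ is a constant plus $\sum_{v\in S}\ell_v+\sum_{u\text{ available}}m_u$. Measuring an available $v$ increases this expression by $g_v$, which proves (ii).

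The recursion for $e^{m_v}$ is variable elimination with minima and products. The same recursion with sums gives the required probabilities. All the numbers have polynomial length, which proves (iii). □

**Proof of Theorem 4** By the simulation described in Section 4.2, it suffices to bound the cost of the closure of the set measured by an optimal strategy.

(i) We process connected sets $D$ whose outer neighbourhood $B$ in $\mathscr G$ has at most $4(w+1)$ elements, starting from the components of $\mathscr G$. By exhaustive search, find two sets of at most $w+1$ nodes: a set $Q_1\subseteq D$ that halves $D$ in $\mathscr G[D]$, and a set $Q_2$ that halves $B$ in $\mathscr G$. Arrange $Q:=Q_1\cup(Q_2\cap D)$ in a path. Process the components of $\mathscr G[D\setminus Q]$ recursively, and hang their trees below the end of this path.

Each such component has at most $|D|/2$ nodes. Its neighbours lie in $Q_1\cup Q_2$, except for at most $|B|/2$ nodes of $B$. It therefore has at most $4(w+1)$ neighbours, as required. The result is an elimination forest. The context of a node of $Q$ lies in $B\cup Q$, so it has at most $6(w+1)$ elements, and the number of states is $N^{O(w+1)}$.

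The processed sets with size in $[2^j,2^{j+1})$ are pairwise disjoint. At most $\min(k,n/2^j)$ of them meet a given set of $k\ge1$ attributes. The closure of those attributes thus has size at most

$$2(w+1)\sum_{j\ge0}\min(k,n/2^j)\le2(w+1)\,k\log_2(8n/k).$$

The right-hand side is concave in $k$, and Jensen's inequality concludes the proof.

(ii) Call $\lfloor\log_2\kappa_v\rfloor$ the level of $v$. On a path, take as root a median of the attributes of lowest level, and recurse on both sides. Contexts have at most two elements. No ancestor of $v$ has a higher level than $v$. Among $v$ and its ancestors, at most $\log_2(2n)$ have any given level, since each choice at that level at least halves the number of remaining attributes of that level. Summing a geometric series, $v$ and its ancestors cost at most $4\log_2(2n)\kappa_v$.

(iii) Make every attribute a root. □

**Proof of Theorem 6** Let $R$ be admissible. Condition on the independent randomness and on all values and coins outside $D_v$. This determines whether $v\in R$. By Theorem 3(i) and (3), the conditional mean of $(Y_v-z_v)^+$ is $\kappa_v$. Therefore

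$$E_c[\kappa(R)]=E_c\Big[\sum_{v\in R}(Y_v-z_v)^+\Big]. \tag{A.1}$$

(i) Put $W_v:=\min(Y_v,z_v)$, so that $(Y_v-z_v)^+=Y_v-W_v$. Take $u\in R$, and let $v_0,\dots,v_k=u$ be the path to $u$ from its available ancestor, which may be $u$ itself. This path lies in $R$. We have $Y_{v_j}\ge W_{v_{j+1}}$ for $j<k$, and $Y_u\ge X_u$. The terms of (A.1) along the path thus add up to at least $X_u-W_{v_0}$, which is at least $X_u$ because $W_{v_0}\le z_{v_0}\le0$. All the other terms are nonnegative. Choosing $u$ with the largest prize proves (i).

(ii) The set visited by a probe is admissible. Let $u$ be a visited attribute. Unfolding (3) gives a downward path from $u$, possibly of length zero, whose last prize is at least $Y_u$ and whose nodes after $u$ have indices at least $Y_u$.

At any time after the visit of $u$, there are two possibilities. Either the whole path has been visited, and a prize of at least $Y_u$ has been seen, or its first unvisited node is a candidate of index at least $Y_u$. It follows that every attribute visited after $u$ has index at least $Y_u$. It also follows that the largest prize at the end is at least $Y_u$.

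All visited attributes have positive index. The intervals $(z_u,Y_u]$ for $u\in R$, some of which may be empty, are therefore disjoint subsets of $(0,\max_R X]$. So the sum in (A.1) is at most $\max_R X$.

Let $v$ be the first attribute of the probe. Since $\kappa_v>0$, we have $Y_v>z_v$ with positive probability. On this event all the intervals lie in $(z_v,\max_R X]$, and $z_v>0$. This makes the inequality strict. □

For the next four lemmas, fix a deterministic top-down strategy of expected cost $\mathrm{OPT}^{\downarrow}$. Let $O=O(x)$ be the set that it measures, and let $c^*=c^*(x)$ be a class that it certifies.

A *history* of Algorithm 1 consists of the values and coins revealed so far. The algorithm's choices depend only on its history. Hence, given a history with measured set $S$, the pair $(C,x)$ has distribution $p(\cdot\mid x_S)$.

Let $T$ be the sum of the amounts credited in line 10, each counted once. Let $T_{cc'}$ be the sum of those written in the ledger of $c$ while its rival is $c'$.

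**Lemma 10** *Given any history, with probability at least $1/(2q)$ the true class $C$ is currently active and equal to $c^*$.*

**Proof of Lemma 10** The class $c^*$ maximizes $p(\cdot\mid x)$. Thus $C=c^*$ with probability at least $1/q$ given $x$ and the coins, and hence also given the history. A class of largest current posterior probability is active. So at most $q-1$ classes are inactive, and their total posterior probability is at most $(q-1)\theta=1/(2q)$. □

**Lemma 11** *Algorithm 1 is well defined, and its running time is polynomial in $N$ and the number of states.*

**Proof of Lemma 11** Consider line 10. For an active class, let $X$ be its prizes before crediting $y$ and $X'$ its prizes afterwards. The test in line 7 has failed, so Theorem 6(i) applies to $2X$.

Suppose that $y\le\frac12\min_v\kappa_v$. Every admissible set $R$ that is always nonempty satisfies

$$E_c[\max_R X']\le E_c[\max_R X]+y\le\tfrac12E_c[\kappa(R)]+y\le E_c[\kappa(R)].$$

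By Theorem 6(ii), $y$ is feasible.

In the other direction, Lemma 10 shows that some active class $c$ is optimal for some completion of $x_S$. For that completion, the gain of $V\setminus S$ is at least the deficit of $c$. By (7), the admissible set $V\setminus S$ has expected largest prize at least $yp_{\min}/2$, where $p_{\min}:=\min p(c,x)$. By Theorem 6(i), no $y>2\kappa(V)/p_{\min}$ is feasible. The largest feasible power of two therefore exists, and it is found among polynomially many exponents.

Let $y$ be that power. Since $2y$ is not feasible, Theorem 6(ii) gives an active class and an admissible set whose expected largest prize, had $2y$ been credited, exceeds its expected cost. Those prizes are at most $2X'$. By Theorem 6(i), some available attribute has positive index for $2X'$. The next iteration thus executes line 8 and measures a new attribute. Consequently there are at most $n$ credits and at most $n$ probes, each with at most $n$ visits.

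It remains to check the arithmetic. Gains and deficits are logarithms of rationals of polynomial length. They are either zero or at least $2^{-\mathrm{poly}(N)}$, so the numbers in (4) can be computed with polynomially many bits.

A prize takes at most $n+1$ values. Each value of $Y_v$ is a prize value or the index of a state below $v$. By Theorem 3(i), the distribution function of $Y_v$ at a state is obtained by multiplying those of the independent terms in (3) and averaging over $x_v$. Its values are probabilities of events concerning $x_{D_v}$ and the coins, so they have polynomial length.

Each index is then found by solving a piecewise linear equation. On the relevant pieces, these equations form a triangular linear system of polynomial size whose coefficients have polynomial length. By Cramer's rule, the indices have polynomial length too. □

**Lemma 12** *The expected cost of Algorithm 1 is at most $(4/\theta)\,E[T]$.*

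**Proof of Lemma 12** Let $K_c$ be the cost of the measurements made by probes of class $c$. We first work under $P_c$.

Complete each abandoned or unfinished probe of $c$ fictitiously, using the true $x$ and its own coins. Then $K_c$ is at most the sum of $\kappa(R)$ over the sets $R$ visited by the completed probes. Apply Theorem 6(ii) to the prizes $2X$, conditionally on the history at the start of each probe. With (6), this gives

$$E_c[K_c]\le2\,E_c\Big[\sum_i y_i\,H_i\Big]. \tag{A.2}$$

Here $i$ runs over all the entries ever written for $c$. The number $H_i$ counts the probes of $c$ that start while entry $i$ is in the ledger and that, once completed, contain a hit of $i$.

Condition on the history at the time entry $i$ is written, and consider the probes of $c$ that start while it is in the ledger. All but the last of them are really carried out in full. Their visited sets are pairwise disjoint and contain no attribute measured before the entry was written, because each probe stays inside a subtree that was unmeasured when it started. When the last probe starts, the rival is still the same. By (2), the total gain of the earlier probes is less than $d_i$.

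List the real visits of all these probes in order. Call a visit *early* if the sum of the gains up to and including it is less than $d_i$. By the above, $H_i$ is at most one plus the number of early visits that hit $i$. Whether a visit is early is determined before its coin is revealed, and it then hits $i$ with probability $h_i(v)\le g_v/d_i$. The expected number of early hits is therefore at most 1. So $H_i$ has conditional mean at most 2, and (A.2) yields $E_c[K_c]\le4E_c[T]$.

Finally, a probe of $c$ makes a measurement only at a history where $C=c$ has probability at least $\theta$. Summing over the steps of the algorithm,

$$E[K_c]\le\theta^{-1}E\big[K_c\,\mathbf 1[C=c]\big]=\theta^{-1}p(c)\,E_c[K_c]\le4\theta^{-1}p(c)\,E_c[T].$$

The sum over $c$ gives the claim. □

**Lemma 13** *For all $c\ne c'$, we have $E_c[\kappa(O)]\ge\frac12E_c\big[T_{cc'}\,\mathbf 1[c^*=c]\big]$.*

**Proof of Lemma 13** Let $(y_1,d_1),\dots,(y_J,d_J)$ be the entries written for $c$ against $c'$, where $J$ is random. Let $S_j$ be the measured set when entry $j$ is written. Put $S_{J+1}:=V$ and

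$$R_j:=O\cap(S_{j+1}\setminus S_j),\qquad j=1,\dots,J.$$

Condition on a history that ends with the writing of entry $j$. We claim that $R_j$ is admissible at $S_j$.

First, $S_j\cup R_j=S_j\cup(O\cap S_{j+1})$ is closed. Next, take $v\notin S_j$. The event $v\in O$ is determined by the values outside $D_v$, because the optimal strategy is top-down. The event $v\notin S_{j+1}$ says that a further entry is written for $c$ against $c'$ while $v$ is still unmeasured. Until it measures $v$, the algorithm sees nothing of $D_v$. So this event is determined by the values outside $D_v$ and the coins of the algorithm. This proves the claim.

Now form the prizes of the first $j$ entries with new coins, independent of everything else. Since $y_j$ was feasible, Theorem 6(i) applies. The set $R_j$ does not depend on the new coins, so (7) applies as well. Conditionally on the history, we obtain

$$E_c[\kappa(R_j)]\ge\frac12E_c\Big[\sum_{i\le j}y_i\min\big(1,g(R_j)/d_i\big)\Big].$$

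The sets $R_j$ are disjoint subsets of $O$, and $R_i\cup\dots\cup R_J=O\setminus S_i$. Remove the conditioning, sum over $j$, and use the subadditivity of $\min(1,\cdot)$:

$$E_c[\kappa(O)]\ge\frac12E_c\Big[\sum_{i\le J}y_i\min\big(1,g(O\setminus S_i)/d_i\big)\Big].$$

If $c^*=c$, then $L_{cc'}(x_O)\ge0$, while $L_{cc'}(x_{S_i})=-d_i$. By (2),

$$g(O\setminus S_i)\ge g(O)-g(S_i)\ge d_i,$$

so every minimum equals 1. If $c^*\ne c$, the terms are nonnegative. □

**Proof of Theorem 7** The measured set stays closed, because a probe visits only available attributes and children of visited ones. The running time is given by Lemma 11.

Multiply the inequality of Lemma 13 by $p(c)$, and sum over $c$ and $c'\ne c$. An amount credited in line 10 contributes to the right-hand side exactly when $C=c^*$ and $C$ is active at that time. The amount is determined by the history, so Lemma 10 gives

$$(q-1)\,\mathrm{OPT}^{\downarrow}\ge\frac12\cdot\frac1{2q}\,E[T].$$

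By Lemma 12, the expected cost of the algorithm is at most

$$8q(q-1)\cdot4q(q-1)\,\mathrm{OPT}^{\downarrow}=\alpha_q\,\mathrm{OPT}^{\downarrow}.$$

□

**Proof of Theorem 9** Replace the classes by two signs, whose margins are the minima of $f$ and of $-f$ over the completions. Each sign keeps a single ledger, is always active, and computes its indices under $P$. The proofs of Theorems 3, 4 and 6 apply, now with rational gains. So does that of Lemma 11, since each completion has nonnegative margin for at least one sign.

The proof of Lemma 12, without its last step, bounds the expected cost of each sign by $4E[T]$. Adding the inequalities of Lemma 13 for the two signs gives $2\,\mathrm{OPT}^{\downarrow}\ge\frac12E[T]$. The expected cost is thus at most $8E[T]\le32\,\mathrm{OPT}^{\downarrow}$. □
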